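\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\E{{\mathbf E}}
\newcommand\PP{{\mathbf P}}
\newcommand\Z{{\mathbb Z}}
\newcommand\EDF{{\mathrm{EDF}}}
\newcommand\LDF{{\mathrm{LDF}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\title{Comparison of service disciplines in queues with hard deadlines and non-exponential service times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We compare the non-idling, non-preemptive disciplines that do not see the service times, in queues where a customer is lost unless his service begins by his deadline. If the service times are i.i.d., independent of the input, with finite mean and decreasing failure rate, then Earliest Deadline First (EDF) minimizes the mean number of losses and Latest Deadline First maximizes it. This holds for any number of servers and arbitrary arrival times and deadlines. Among gamma and Weibull laws, the condition on the failure rate is also necessary. Without it, EDF can be suboptimal in a GI/D/1+GI queue, and in an M/GI/2+GI queue its loss probability can exceed the optimum by an arbitrarily large factor.
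\end{abstract}
\emph{keywords}: Queues with deadline; Earliest Deadline First; Loss probability; Decreasing failure rate; Coupling.

\section{Introduction}
A customer of a real-time queue comes with a \emph{deadline} for the beginning of his service. The time from his arrival to his deadline is his \emph{patience}. A customer who misses a \emph{soft} deadline stays in line, whereas one who misses a \emph{hard} deadline is lost. In both cases the basic question is whether one should always serve the customer with the earliest deadline (the EDF discipline). We consider throughout disciplines that never idle while customers wait, never preempt, and do not know the service times in advance.

For soft deadlines the answer does not depend on the service law. Moyal \cite{Moy08} shows that in a stable G/GI/1 queue, EDF minimizes the mean of any convex function of the residual patience at the beginning of service, and that Latest Deadline First (LDF) maximizes it. His proof interchanges the service times so that services begin at the same instants under the two disciplines being compared. With hard deadlines no such coupling is available, because a discipline that loses more customers idles at different times.

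The optimality results for hard deadlines accordingly rely on some special structure. EDF minimizes the losses when the service times are exponential: see Panwar and Towsley \cite{PT88} for several servers, and Bhattacharya and Ephremides \cite{BE89}. Panwar, Towsley and Wolf \cite{PTW88} treat one server with Poisson arrivals, and the slotted queue in which every service takes one slot. The stationary loss probability is further studied in \cite{Moy13}. For a different criterion, the amount of lost \emph{work}, preemptive EDF is optimal on one server under general assumptions \cite{KLRS11}. The multi-server EDF queue with general service times has been analysed on the fluid scale \cite{ABK18}. To our knowledge, it was not known whether EDF is optimal there, even with Poisson arrivals.

Our main result (Theorem \ref{thm:main}) is the hard deadline counterpart of the comparison in \cite{Moy08}. If the service times have finite mean and a decreasing failure rate (DFR), then EDF minimizes and LDF maximizes the mean number of losses up to any time. The number of servers, the arrival times and the deadlines are arbitrary. The DFR class contains all mixtures of exponential laws, as well as heavy-tailed laws such as the Lomax law and the Weibull law of shape less than one. The proof uses a coupling in which overlapping services of the two systems are \emph{nested}. It also ranks FIFO and LIFO when the patience times are unobserved and have a monotone failure rate (Theorem \ref{thm:blind}).

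We then show that some assumption on the service law is needed. If its distribution function satisfies $\liminf_{t\downarrow0}F(t)/t=0$, EDF is suboptimal for some input of six customers to a single server (Theorem \ref{thm:six}). Hence, for gamma and Weibull service times, EDF is optimal for all inputs exactly when the shape is at most one. Independence assumptions on the input do not restore optimality. The result of \cite{PTW88} for the M/GI/1+GI queue fails for renewal arrivals (Theorem \ref{thm:renewal}). With Poisson arrivals and two servers it fails by an arbitrarily large factor (Theorem \ref{thm:two}).

Section \ref{sec:deficit} introduces the quantity by which we compare two waiting lines, and Section \ref{sec:model} describes the model. The comparison theorems are proved in Section \ref{sec:result} and the counterexamples in Section \ref{sec:fail}. Section \ref{sec:comments} contains some comments.

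\section{The deficit between two waiting lines}
\label{sec:deficit}
Let $X$ and $Y$ be finite multisets of elements of $(-\infty,+\infty]$. Denote by $|X|$ the size of $X$, and by $X(x)$ the number of its elements that are at least $x$. The \emph{deficit} of $X$ with respect to $Y$ is
$$\Delta(X,Y)=\max_x\,\bigl(Y(x)-X(x)\bigr)^+.$$
It quantifies the kind of dominance between sets of deadlines that is used in \cite{PT88}.

If $\Delta=\Delta(X,Y)$ and $1\le k\le |Y|-\Delta$, then the $k$-th largest element of $X$ exists and is at least the $(k+\Delta)$-th largest element of $Y$. Conversely, if all but $d$ elements of $Y$ can be paired with distinct elements of $X$ that are at least as large, then $\Delta\le d$. We also use the following properties.
\begin{enumerate}
\item[(a)] $\Delta(X,Y)\ge|Y|-|X|$, $\Delta(\emptyset,Y)=|Y|$ and $\Delta(X,\emptyset)=0$.
\item[(b)] The deficit does not increase when the same element is added to $X$ and $Y$, nor when all the elements not exceeding a real number $t$ are deleted from both.
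\item[(c)] Deleting an element of $Y$ does not increase the deficit. Deleting an element of $X$ increases it by at most one.
\item[(d)] Deleting $u$ from $X$ and $v$ from $Y$ does not increase the deficit, provided that $u=\min X$ or $v=\max Y$.
\end{enumerate}
The first three are immediate. In (d), the difference $Y(x)-X(x)$ increases only for $v<x\le u$. If $v=\max Y$, its new value at such a point is nonpositive. If $u=\min X$, then before the deletion $X(x)=X(v)$ and $Y(x)\le Y(v)-1$, so the new value is at most the old value of $Y(v)-X(v)$.

\section{The queue with hard deadlines}
\label{sec:model}
Customer $C_n$ arrives at time $T_n\ge0$ with deadline $D_n\in[T_n,+\infty]$. The sequence $(T_n,D_n)$ is the \emph{input}. It may be deterministic or random, and we only assume that bounded intervals contain finitely many arrivals. There are $c\ge1$ servers and one waiting line, and the system is initially empty. The successive service times of server $i$ are i.i.d., with law $F_i$ on $(0,\infty)$ and finite mean $m_i$. These sequences are independent of each other and of the input.

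At any instant, completions and arrivals are processed first. The servers are then examined in the order $1,\dots,c$, and each idle server takes a waiting customer if there is one. Finally, the waiting customers whose deadline is the present instant are lost. Services are never interrupted.

An \emph{admissible discipline} decides which customer is taken. It may use the past of the system, an independent randomization, and even the whole input, but it learns a service time only when that service ends. When the $F_i$ are equal, the order of the servers is immaterial, and the service times may equivalently be attached to the customers (this is the interchange argument, see \cite{BB03}).

We denote by $N^\Phi(t)$ the number of services begun and by $L^\Phi(t)$ the number of customers lost in $[0,t]$ under the discipline $\Phi$. When the number $I(t)$ of arrivals in $[0,t]$ has a finite positive mean for large $t$, the \emph{loss probability} is
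$$\pi^\Phi=\limsup_{t\to\infty}\E L^\Phi(t)/\E I(t).$$
In the regenerative examples below, this is the long-run fraction of customers lost. As usual, the suffix +GI means that the patience times are i.i.d.\ and independent of the arrival times.

A law $F$ on $(0,\infty)$ is DFR if $1-F(t)=\exp(-\int_0^th)$ for a nonincreasing function $h$, its \emph{failure rate}. We allow $h(0+)=\infty$.

\section{Comparison of service disciplines}
\label{sec:result}
\begin{theorem}
\label{thm:main}
Suppose that $F_1,\dots,F_c$ are DFR. For any input, any admissible discipline $\Phi$ and any $t\ge0$,
$$\E L^{\EDF}(t)\le\E L^\Phi(t)\le\E L^{\LDF}(t),\qquad
\E N^{\EDF}(t)\ge\E N^\Phi(t)\ge\E N^{\LDF}(t).$$
\end{theorem}

\begin{proof}
By conditioning, we may assume that the input is deterministic. We compare a first system run under $\Phi$ with a second one run under $\Psi$, where $\Phi$ is EDF or $\Psi$ is LDF. The two copies of server $i$ are called \emph{twins}.

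We generate the service times by the Poisson embedding that is classical for DFR renewal processes \cite{Bro80,Lin86}. Let $h_i$ be the failure rate of $F_i$, and let $\Pi_1,\dots,\Pi_c$ be independent Poisson processes of unit intensity on $(0,\infty)^2$. In either system, a service begun by server $i$ at time $b$ ends at the first $e>b$ such that $\Pi_i$ has a point $(e,z)$ with $z\le h_i(e-b)$. Starting times are stopping times for the joint history. By the strong Markov property, $e-b$ has law $F_i$ and is independent of the history of both systems up to time $b$. Each system therefore has the right law.

If $[b,e)$ and $[b',e')$ are services performed by twins, in either order, then
\begin{equation}
\label{eq:nest}
b\le b'<e\quad\Longrightarrow\quad e'\le e.
\end{equation}
Indeed, the point $(e,z)$ that ends $[b,e)$ satisfies $z\le h_i(e-b)\le h_i(e-b')$.

Call a service of the first system \emph{leading} if it begins while the twin remains idle. Call a service of the second system \emph{lagging} if it begins while the twin is busy with a service begun earlier. Let $A_i(t)$ and $B_i(t)$ count the leading and the lagging services begun at server $i$ in $[0,t]$. Let $X_t$ and $Y_t$ be the multisets of deadlines of the customers waiting in the first and the second system, and put
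$$Z(t)=N^\Phi(t)-N^\Psi(t)-\Delta(X_t,Y_t).$$

\begin{lemma}
\label{lem:path}
$Z(t)\ge\sum_{i}\bigl(A_i(t)-B_i(t)\bigr)$ for all $t$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:path}]
Both sides vanish before the first arrival. By (b), arrivals and losses do not decrease $Z$. When a pair of twins is examined and at least one of them begins a service, there are five cases.
\begin{enumerate}
\item Both begin. Then $Z$ does not decrease, by (d).
\item Only the first begins, and the second is busy. Then $N^\Phi$ increases by one and $\Delta$ by at most one, so $Z$ does not decrease.
\item Only the first begins, and the second remains idle. Then $Y$ is empty, so $\Delta$ stays at zero and $Z$ increases by one. This service is leading.
\item Only the second begins, and the first is busy. By (c), $Z$ decreases by at most one. This service is lagging.
\item Only the second begins, and the first remains idle. Then $X$ is empty, so $\Delta=|Y|$ decreases by one and $Z$ is unchanged.\qedhere
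\end{enumerate}
\end{proof}

\begin{lemma}
\label{lem:wald}
$\E B_i(t)\le\E A_i(t)$ for all $i$ and $t$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:wald}]
Let $[b',e')$ be a lagging service, and let $[b,e)$ be the service of the twin with $b<b'<e$. By (\ref{eq:nest}), $[b',e')\subset[b,e)$. We claim that $[b,e)$ is leading. Otherwise, server $i$ of the second system has a service $[b'',e'')$ with $b''\le b<e''$. Then $e\le e''$ by (\ref{eq:nest}), so this server cannot begin a service at $b'$, a contradiction.

The lagging services begun at server $i$ in $[0,t]$ are thus disjoint subintervals of the leading services begun there in $[0,t]$. Their total length is at most that of these leading services. Now, whether a service is leading or lagging is known when it begins, while its length is independent of the history at that time and has mean $m_i$. Taking expectations gives $m_i\E B_i(t)\le m_i\E A_i(t)$.
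\end{proof}

\noindent The two lemmas give $\E Z(t)\ge0$. Clearly $N^\Phi(t)-N^\Psi(t)\ge Z(t)$. Since both systems have the same arrivals, (a) also gives
$$L^\Psi(t)-L^\Phi(t)=N^\Phi(t)-N^\Psi(t)+|X_t|-|Y_t|\ge Z(t),$$
and the theorem follows.
\end{proof}

\begin{cor}
\label{cor:loss}
If $F_1,\dots,F_c$ are DFR, then $\pi^{\EDF}\le\pi^\Phi\le\pi^{\LDF}$ for any admissible discipline $\Phi$.
\end{cor}

The argument also applies when the deadlines are not observed.

\begin{theorem}
\label{thm:blind}
Suppose that $F_1,\dots,F_c$ are DFR. Suppose also that the patience times are i.i.d., independent of the arrival times, with a failure rate $\alpha$ that is locally integrable on $[0,\infty)$. Let $\Phi$ be an admissible discipline that learns a patience time only when the customer is lost. If $\alpha$ is nondecreasing, then for all $t$,
$$\E L^{\mathrm{FIFO}}(t)\le\E L^\Phi(t)\le\E L^{\mathrm{LIFO}}(t).$$
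If $\alpha$ is nonincreasing, both inequalities are reversed.
\end{theorem}

\begin{proof}
Give $C_n$ the \emph{key} $T_n$ in the first case and $-T_n$ in the second. At any time, a waiting customer with a larger key has a smaller or equal failure rate. We repeat the previous proof with keys in place of deadlines. Only the treatment of the losses has to be changed.

Take further independent unit Poisson processes $\Xi_k$, $k\in\Z$, on $(0,\infty)^2$. After each event, label the waiting customers in decreasing order of keys. Use the labels $1,2,\dots$ in the first system and $1-\Delta,2-\Delta,\dots$ in the second, where $\Delta$ is the current deficit. A waiting customer $C_n$ with label $k$ is lost at time $t$ if $\Xi_k$ has a point $(t,z)$ with $z\le\alpha(t-T_n)$. Labels are constant between events and distinct within each system. Hence, given the past, the waiting customers of each system are lost independently and at the right rates.

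By Section \ref{sec:deficit}, each customer of the second system with a positive label has a partner in the first system with the same label and a key at least as large. When this partner is lost, he is lost too. After a loss, at most $\Delta$ customers of the second system are therefore unpaired, and the deficit has not increased. Lemmas \ref{lem:path} and \ref{lem:wald} now hold as before.
\end{proof}

\section{Failure of the comparison}
\label{sec:fail}
From now on all the servers have the same service law $F$, and $\sigma$ denotes a generic service time.

\subsection{One server}
\begin{theorem}
\label{thm:six}
Let $c=1$ and $\liminf_{t\downarrow0}F(t)/t=0$. There are a deterministic input of six customers and an admissible discipline $\Phi$ such that $\E L^\Phi(t)<\E L^{\EDF}(t)$ for all large $t$.
\end{theorem}

\begin{proof}
Take $K$ with $F(K)\ge1/2$, and $p\in(0,K]$ with $F(p)<p/(4K)$. At most $2K/p$ intervals $(kp,(k+1)p]$ are needed to cover $(0,K]$, so one of them has mass larger than $F(p)$. Hence there are $x_0>0$ and $\eta\in(0,p)$ with $\PP(x_0+\eta\le\sigma\le x_0+p)>F(p)$.

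Let $C_5$ arrive at a time $u$ with an infinite deadline, and let $C_6$ arrive at $u+\eta$ with deadline $u+p$. Let $H(x)$ be the probability that EDF serves $C_6$ when a service begins at time $u-x$ with an empty line, and only $C_5$ and $C_6$ arrive afterwards. If that service ends by time $u$, then $C_5$ begins at $u$. Therefore
$$H(x_0)\ge\PP(x_0+\eta\le\sigma\le x_0+p),\qquad H(x)\le F(p)+\PP(\sigma>x).$$
So there are $\kappa,x_1>0$ such that $H(x_0)-H(x)\ge\kappa$ for all $x\ge x_1$.

Choose $s>0$ such that $F(s)<1$ and $2nF(s)<\kappa$, where $n=\lceil2x_1/s\rceil$. Let $\sigma_1,\sigma_2,\dots$ be the successive service times. Since $\PP(\sigma_2>s)>0$, there is $d>0$ for which the event
$$E=\{\sigma_1\le d<\sigma_1+\sigma_2\le d+s/2\}$$
has positive probability. Let $\tau\in[s/2,s)$ have the law of $d+s-\sigma_1-\sigma_2$ given $E$. Adding $n$ independent copies of $\tau$ to $x_0$ leads beyond $x_1$, and lowers $H$ by at least $\kappa$. One of these $n$ steps lowers its mean by at least $\kappa/n$. Hence, for some $x\ge x_0$,
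\begin{equation}
\label{eq:gain}
H(x)-\E H(x+\tau)>2F(s).
\end{equation}

Let $C_1,C_2,C_3$ arrive at time $0$ with deadlines $0$, $d$ and $d+s/2$. Let $C_4$ arrive at $d+s$ with zero patience, and put $u=d+s+x$. The discipline $\Phi$ follows EDF, except that it prefers $C_3$ to $C_2$. Outside $E$, the two disciplines begin services at the same instants and lose the same number of customers.

On $E$, $\Phi$ loses $C_2$ and serves $C_4$, so its conditional mean loss is $2-H(x)$. On the same event, EDF begins to serve $C_3$ at time $d+s-\tau$. Unless $\sigma_3\le\tau$, it loses $C_4$ and then evolves as in the definition of $H(x+\tau)$. Its conditional mean loss is thus at least $2-\E H(x+\tau)-2F(s)$. We conclude by (\ref{eq:gain}).
\end{proof}

A gamma or Weibull law of shape $a$ is DFR if $a\le1$, and satisfies $F(t)=o(t)$ if $a>1$. Hence we have

\begin{cor}
For gamma or Weibull service times of shape $a$, EDF minimizes $\E L(t)$ for every number of servers, every input and every $t$ if and only if $a\le1$.
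\end{cor}

In the next two examples the input is made of i.i.d.\ sequences, and the discipline that beats EDF does not look at future arrivals.

\begin{theorem}
\label{thm:renewal}
There are a GI/D/1+GI queue, with finitely supported interarrival and patience laws, and an admissible discipline $\Phi$ such that $\pi^\Phi<\pi^{\EDF}$.
\end{theorem}

\begin{proof}
All services last $2$. Let $n,D>1$ and $0<\gamma<1$. An interarrival time equals $D+3$ with probability $1/n$. Otherwise it equals $1/2$ or $1$, with conditional probabilities $\gamma$ and $1-\gamma$. A patience time equals $1$ with probability $\gamma$. Otherwise it equals $0$ or $D$, with conditional probabilities $1/4$ and $3/4$. The gaps of length $D+3$ split the input into i.i.d.\ bursts of mean size $n$, each of which finds the system empty. It suffices to compare the mean losses in a burst, which we start at time $0$.

Let $E$ be the event that the only arrivals in $(0,2]$ are one at time $1/2$ with patience $D$ and one at time $3/2$ with patience $1$. It has positive probability. The discipline $\Phi$ follows EDF, except that on $E$ it takes the customer of patience $D$ at time $2$, and so loses the other. The number $y$ of customers of patience $D$ left waiting at time $2$ is then $0$ under $\Phi$ and $1$ under EDF.

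Losses are bounded by the size of the burst. So for fixed $n$, as $D\to\infty$ and $\gamma\to0$, the mean losses given $E$ converge to those obtained by putting $D=\infty$, and $\gamma=0$ after time $2$. We work in this limit model, where the remaining arrivals occur at $5/2,7/2,\dots$ and all the customers of infinite patience are served.

Suppose first that the burst never ends. Until the server idles, services begin at integer times, and every customer of zero patience is lost. Meanwhile, the number left waiting at these times is a random walk, with steps $+1$, $0$, $-1$ of probabilities $9/16$, $6/16$, $1/16$. The server idles when the walk would reach $-1$, which happens with probability $9^{-y-1}$. From then on, a service begins at every second arrival instant, and the arriving customer is served if his patience is zero.

The mean number of customers of zero patience served among the first $k$ remaining arrivals is therefore $9^{-y-1}k/8+o(k)$. The actual number of remaining arrivals is independent of the patience times and has mean $n-1$. So, given $E$, the mean loss of EDF exceeds that of $\Phi$ by $n/81-1+o(n)$. We choose $n$ large, and then $D$ large and $\gamma$ small.
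\end{proof}

\subsection{Two servers and Poisson arrivals}
\begin{theorem}
\label{thm:two}
For every $a>0$ there are an M/GI/2+GI queue and an admissible discipline $\Phi$ such that $\pi^{\EDF}>a\,\pi^\Phi$. The queue has a load per server less than one, a service law with two values and a patience law with three finite values.
\end{theorem}

The idea is the following. Two busy servers with integer service times keep a fixed offset modulo one, and customers of short patience are rarely lost when this offset is near $1/2$. The offset changes only when a server idles. By giving up a few customers, $\Phi$ ensures that a large backlog is almost never built with a bad offset.

\begin{proof}
\emph{Step 1: the model.} We choose successively $\varepsilon\in(0,1/16]$, a small $\beta\in(0,\varepsilon^2]$, a large integer $M$ and a large integer $n$. We write $o(1)$ for quantities that vanish when $n\to\infty$ and then $M\to\infty$. Constants in $O(1/n)$ may depend on $\varepsilon,\beta,M$.

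A service is \emph{long}, of duration $n+1$, with probability $\beta/n$. Otherwise it is \emph{short}, of duration $1$. Its mean is $m=1+\beta$. Put $\delta=\varepsilon\beta$ and let the arrival rate be $\lambda=(2-\delta)/m$, so that $2-\lambda\ge\beta$. There are three types of customers:
\begin{center}
\begin{tabular}{l|ccc}
type & urgent & medium & patient\\\hline
patience & $3/4$ & $M$ & $\infty$\\
arrival rate & $\delta$ & $\lambda/2-\delta$ & $\lambda/2$
\end{tabular}
\end{center}
The last two rates lie in $[3/4,1)$. A \emph{full period} is a maximal interval during which both servers are busy. It begins with an empty line, and losses occur only in full periods. During such a period, the starting times of each server are constant modulo one. The period is \emph{staggered} if the two residues differ by an amount in $[1/4,3/4]$.

In staggered periods, $\Phi$ gives priority to urgent, then medium, then patient customers. In the other periods it uses the reverse order. Within a type, both $\Phi$ and EDF follow the order of arrival.

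Attach the service times to the customers. Let $W$ be the workload of the stable queue with the same customers, no losses and one server of speed $2$. Both our servers are busy whenever our workload exceeds $n+1$, so our workload is at most $W+n+1$. Our system is therefore empty once $W$ has stayed at zero for a time $n+1$. It is thus regenerative, and its cycle length and its number of customers per cycle have integrable bounds that depend neither on the discipline nor on the patience times. If the infinite patience is replaced by $D$, each cycle is unchanged for $D$ large enough. By dominated convergence, it suffices to treat $D=\infty$.

We work in the stationary regime. Let $\ell=\lambda\pi$ be the loss rate and $\iota$ the mean number of idle servers. Little's formula $2-\iota=m(\lambda-\ell)$ reads
\begin{equation}
\label{eq:little}
\iota=\delta+m\ell.
\end{equation}

\emph{Step 2: long services.}
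\begin{lemma}
\label{lem:escape}
There is a nonincreasing function $r$, tending to $0$ and independent of the parameters, such that the following holds for large $M$. Consider a stopping time in a full period in which medium customers have priority over patient ones. Suppose that $y$ patient customers are waiting and that a long service is in progress. Then the period ends before this service does with conditional probability at most $r(y)$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:escape}]
Take the stopping time as the origin. Thin the medium and the patient arrivals to Poisson processes $P_1$ and $P_2$ of rate $3/4$. Put
$$\xi_k=\sup_{0\le v\le b}\bigl(v+1-P_1(kb,kb+v]\bigr),\qquad k\ge0.$$
Since $\E\xi_0/b\to1/4$ as $b\to\infty$, we can fix $b$ with $\E\xi_0\le b/2$. Let $M>b$.

Suppose that a patient customer is taken at time $kb+v$, $0\le v<b$, while the long service lasts. All the medium customers who arrived in $(kb,kb+v]$ must have been taken already, and at most $v+1$ services begin in $[kb,kb+v]$. So, while the long service lasts, at most $\xi_k$ patient customers are taken in $[kb,(k+1)b)$. The event of the lemma therefore implies
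$$\sup_{k\ge0}\bigl(\xi_0+\dots+\xi_k-P_2(0,kb]\bigr)\ge y.$$
Let $r(y)$ be the probability of this inequality. The supremum is a.s.\ finite by the law of large numbers.
\end{proof}

Fix $y_0$ with $r(y_0)\le1/2$. Suppose that one server is idle while the other performs a long service. With a probability bounded below by an absolute constant, the next arrival has a residue suitable for a staggered period, and $y_0$ patient customers follow within half a time unit. By Lemma \ref{lem:escape}, with conditional probability at least $1/2$ the server then does not idle again before the long service ends. So the mean number of idle intervals per long service is bounded, and each has conditional mean length at most $1/\lambda$. Long services begin at rate at most $2\beta/n$. Thus, under both $\Phi$ and EDF,
\begin{equation}
\label{eq:rare}
\PP(\text{one server is idle and the other performs a long service})=O(1/n).
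\end{equation}

\emph{Step 3: losses of $\Phi$ in the periods that are not staggered.} Consider a stopping time in such a period at which $y$ patient customers wait. Suppose that one of the servers performs a short service, or is about to draw a new service time. We claim that
\begin{equation}
\label{eq:remain}
\text{the mean remaining duration of the period is at most }K(1+y),
\end{equation}
where $K$ does not depend on $n$.

Call \emph{checkpoint} a completion by this server at which no patient customer waits. Patient customers have priority, and their load is $\lambda m/2=1-\delta/2$. By comparison with an M/GI/1 busy period, the mean time until the first checkpoint or the end of the period is at most $4(1+y)/\delta$. From a checkpoint, the same quantity is at most $4/\delta$. Moreover, after a checkpoint, with probability at least $(2e^2)^{-M-1}$ nobody arrives for a time $M+1$ and the next $M+1$ services of this server are short. The period then ends within $M+1$ checkpoints. The mean number of checkpoints is thus bounded independently of $n$, which proves (\ref{eq:remain}).

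By (\ref{eq:rare}), full periods that begin with a long service already in progress occur at rate $O(1/n)$. By (\ref{eq:remain}), those that are not staggered contribute $O(1/n)$ to the fraction of time and to the loss rate.

Now take a period that is not staggered and begins while the other server performs a short service. Let $\tau^\circ$ be the busy period of a server of speed $2$ with initial work $2$, to which each later arrival brings one unit of work. Let $N^\circ$ be the number of arrivals during $\tau^\circ$. The law of this pair depends only on $\lambda$, and
$$\E\tau^\circ=2/(2-\lambda)\le2/\beta,\qquad\E(1+N^\circ)^2<\infty.$$
As long as no long service begins, our period cannot outlast $\tau^\circ$. Up to and including the first long one, it thus contains at most $1+N^\circ$ services, and each of them leaves at most $N^\circ$ customers waiting. Each is long with probability $\beta/n$. By (\ref{eq:remain}), the mean time spent in the period after the first long service begins is at most $K\beta\,\E(1+N^\circ)^2/n$. The mean number of customers who wait in this part of the period is likewise $O(1/n)$. Before it, a medium customer can be lost only if $\tau^\circ\ge M$.

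The period therefore has mean duration at most $2/\beta+o(1)$. Its mean number of medium losses is at most $\E[N^\circ;\tau^\circ\ge M]+O(1/n)=o(1)$. Full periods begin at rate $\lambda\PP(\text{exactly one server is idle})\le2\iota\le4$. Even if all the urgent customers are lost, the periods that are not staggered contribute to $\ell^\Phi$ at most
\begin{equation}
\label{eq:bad}
2\iota\cdot\frac2\beta\cdot\delta+o(1)=4\varepsilon\iota+o(1).
\end{equation}

\emph{Step 4: losses of $\Phi$ in the staggered periods.} Each server begins at most one service per unit of time. In a window of length $n+M^2+M+1$, at least one long service therefore begins with probability at most $2\beta+o(1)$, and at least two with probability at most $2\beta^2+o(1)$. These bounds remain true when a tagged arrival is added to the input.

Let an urgent customer arrive in a staggered period. If both current services are short, one of them ends within $3/4$. He is then served, unless another urgent customer arrived in the preceding $3/4$ units of time. Urgent customers thus contribute at most $\delta(2\beta+\delta)+o(1)\le\varepsilon\delta+o(1)$.

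Let a medium customer arrive at time $t$ in a staggered period and be lost. Suppose that at no time in $[t-M^2,t+M]$ are two long services in progress. Let $s\le t$ be the beginning of the maximal interval containing $t$ throughout which urgent or medium customers wait, and let $s'=\max(s,t-M^2)$. There are at least $t+M-s'-1$ completions in $(s',t+M]$, and another urgent or medium customer is taken at each of them. These customers arrived in $[s,t+M]$ if $s'=s$, and in $[t-M^2-M,t+M]$ otherwise.

In both cases, for some $x\ge M$, the interval $[t+M-x,t+M]$ contains at least $(1-2/M)x$ points of a Poisson process of rate $\lambda/2<1$. This has probability $o(1)$ by the strong law of large numbers. Medium customers thus contribute at most $2\beta^2+o(1)\le2\varepsilon\delta+o(1)$.

Together with (\ref{eq:little}) and (\ref{eq:bad}), this gives $\ell^\Phi\le4\varepsilon(\delta+2\ell^\Phi)+3\varepsilon\delta+o(1)$. Since $\varepsilon\le1/16$,
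\begin{equation}
\label{eq:upper}
\ell^\Phi\le14\,\varepsilon\delta+o(1).
\end{equation}

\emph{Step 5: losses of EDF.} Let $p_0$ be the probability that the system is empty. If one server is idle and the other performs a short service, the system is empty one time unit later with probability at least $e^{-2}$. By (\ref{eq:little}) and (\ref{eq:rare}), $\delta\le\iota\le(2+e^2)p_0+O(1/n)$. Hence $p_0\ge\delta/10$ for large $n$.

Consider the following situation: a customer finds the system empty, say at time $0$, and the next one arrives at a time $x<1/8$. It occurs at rate $\lambda p_0(1-e^{-\lambda/8})\ge\delta/100$. Given $x$, let $\tau$ be the duration of the full period that begins at $x$, and let $J$ be its number of losses. We show that $\E J\ge1/20$.

All the completions in this period lie in $\Z\cup(x+\Z)$. So an urgent customer who arrives during the period in one of the windows $(k+1/8,k+1/4)$, $k\in\Z$, is lost. The period ends at $k$ or $k+x$ for some $k\ge1$, and it then contains $k\ge\tau$ such windows. Therefore $\E J\ge\delta\,\E\tau/8$, and we may assume that $\E\tau\le1/\delta$.

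The number $S$ of services begun in $[0,x+\tau)$ has mean $2+\lambda\E\tau-\E J\le4/\delta$. Their total duration is $x+2\tau+R$, where $R$ is the residual time of the service that is still in progress at the end of the period. Wald's identity gives
$$\delta\,\E\tau+m\,\E J=2m-x-\E R.$$
If $U$ is the event that this last service is long, then $\E R\le1+n\PP(U)$. Hence
\begin{equation}
\label{eq:J}
10\,\E J\ge7/8-n\PP(U).
\end{equation}

Fix an integer $y$. Let $S_y$ be the number of these $S$ services that begin with at most $y$ patient customers left waiting. Each service is long with probability $\beta/n$, so Lemma \ref{lem:escape} gives
$$n\PP(U)\le\beta\,\E S_y+\beta r(y)\E S\le\beta\,\E S_y+4r(y)/\varepsilon.$$

We claim that $\E S_y\le C(y)$, where $C(y)$ depends only on $y$. Call a service of the period \emph{clear} if it begins with at most $y$ customers of all types left waiting. The service begun at $x$ is clear. After a clear service begins, with probability at least $(2e^2)^{-y-1}$ nobody arrives for a time $y+1$ and this server draws $y+1$ short services in a row. At most $y$ further services then begin in the period. So the mean number of clear services is bounded in terms of $y$.

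Under EDF, the service of a patient customer leaves only patient customers waiting. Hence every service counted in $S_y$, except the one begun at $0$, is either clear or begins after a clear one with at most $y$ patient arrivals in between. It takes a mean time at most $4(y+1)/3$ for $y+1$ patient customers to arrive, and each server begins at most one service per unit of time. This proves the claim.

Given $\varepsilon$, choose $y$ with $4r(y)/\varepsilon\le1/4$, and then $\beta\le\varepsilon^2$ with $\beta C(y)\le1/8$. By (\ref{eq:J}), $\E J\ge1/20$, so $\ell^{\EDF}\ge\delta/2000$. By (\ref{eq:upper}), $\ell^\Phi\le15\varepsilon\delta$ when $M$ and then $n$ are large. Since $\varepsilon$ is arbitrarily small, the theorem is proved.
\end{proof}

\section{Comments}
\label{sec:comments}
Let us first relate Theorem \ref{thm:main} to \cite{PT88} and \cite{BE89}. These papers assume exponential service times and compare the losses in the strong stochastic order, whereas we compare their means. Our proof recovers the stronger conclusion in the exponential case. When $h_i$ is constant, overlapping services of twins end at the same instant. Each leading service then contains at most one lagging service, so $B_i(t)\le A_i(t)$ and $L^\Phi(t)\le L^\Psi(t)$ almost surely. For other DFR laws a leading service may contain several lagging ones, which is why Lemma \ref{lem:wald} is stated for means.

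Theorem \ref{thm:renewal} is consistent with the result of \cite{PTW88} on slotted queues, since in our example a service spans several arrival instants. In all three counterexamples, the better discipline gains by losing a customer so that a server idles and restarts at a more favourable time. This cannot happen with soft deadlines, which explains why \cite{Moy08} needs no assumption on the shape of the service law.

Finally, Theorems \ref{thm:main} and \ref{thm:six} do not characterize all the service laws for which EDF is optimal for every input. They say nothing about laws that are not DFR and satisfy $\liminf_{t\downarrow0}F(t)/t>0$. The unbounded ratio of Theorem \ref{thm:two} is proved here only for two servers.

\end{document}
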